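# How often does the Hyvärinen score overfit? Error exponents and the cost of vague priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The H-factor compares Bayesian models through their prequential Hyvärinen scores, and was proposed as a substitute for the Bayes factor under vague priors. We study how often it selects the larger of two nested, well-specified models from $T$ i.i.d. observations. For regular models with compact parameter sets and $k$ superfluous parameters, the Bayes factor does so with probability $T^{-k/2+o(1)}$. We show that the H-factor does so with probability at least $T^{-\gamma-o(1)}$, where $\gamma$ is explicit and is smaller than $k/2$ unless an eigenfunction equation holds. For a Cauchy location parameter, $\gamma\approx0.073$. We find the exact exponents when a training sample is left unscored, and when the H-factor is averaged over all orderings of the data. For bounded exponential families we also find the exact exponent of the unmodified H-factor. It depends on the support of the prior, and can tend to zero as the prior becomes vague. For a Normal variance with the Jeffreys prior, the error probability is at least of order $1/\log T$.

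## 1 Introduction

### 1.1 Error rates in Bayesian model comparison

A Bayes factor can be made arbitrarily large or small by flattening a prior. Dawid and Musio (2015) proposed to avoid this by assessing Bayesian predictions with the score of Hyvärinen (2005),
$$\mathcal H(y,p)=2\Delta\log p(y)+|\nabla\log p(y)|^2,$$
which ignores normalizing constants. Shao, Jacob, Ding and Tarokh (2019) made the proposal computable for a wide range of models. Their *H-factor* of $M_1$ against $M_2$ is
$$\mathrm{HF}_T=\sum_{t=1}^T\Big\{\mathcal H\big(Y_t,p_2(\cdot|Y_{1:t-1})\big)-\mathcal H\big(Y_t,p_1(\cdot|Y_{1:t-1})\big)\Big\},$$
and $M_1$ is selected when it is positive.

Suppose that $M_1$ is nested in $M_2$ and contains the data-generating distribution. Dawid and Musio (2015) established consistency for Normal linear models. Shao et al. (2019) conjectured that $\mathrm{HF}_T$ grows like a positive multiple of $\log T$ in regular models. Jewson and Rossell (2022) proved nested consistency for a different, non-prequential Hyvärinen criterion.

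Consistency does not tell us whether anything is lost by abandoning the Bayes factor. We therefore ask: *how fast does $\mathbb P_\star(\mathrm{HF}_T\le0)$ vanish, and is this rate robust to vague priors?* For likelihood criteria, overfitting probabilities are classically studied through moderate deviations (Rubin and Sethuraman, 1965; Chambaz, 2006). For the H-factor, to our knowledge, the rate has not been determined. The statistic depends on the whole sequence of posteriors, so a moderate deviation estimate at time $T$ is not enough.

We find three sources of error. The final estimate may be unusually far from the truth, as for the Bayes factor. A noise created by the ordering of the data may accumulate over all time scales. Finally, the first $O(\log T)$ observations may send the posterior on an excursion that leaves a permanent trace in the score. The first two effects determine an explicit exponent $\gamma$. The third is the one through which vague priors do harm.

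Section 2 treats regular models. Section 3 treats the effect of the prior, and Section 4 discusses limitations. All proofs are in the supplement that follows the references.

### 1.2 Terminology and notation

The observations are i.i.d. with a positive $C^2$ density $p_\star$ on $\mathbb R^{d_y}$. We write $\mathbb P_\star$ and $\mathbb E_\star$ for their law and expectation, and $\bar f_t=t^{-1}\sum_{i\le t}f(Y_i)$. Unless subscripted, $\nabla$ and $\Delta$ act on $y$. The operator
$$L=\Delta+\nabla\log p_\star\cdot\nabla$$
acts on vectors componentwise. For positive $f\in C^2$,
$$\mathcal H(y,p_\star f)-\mathcal H(y,p_\star)=2L\log f(y)+|\nabla\log f(y)|^2.\tag{1}$$

Model $M_2$ has densities $p(y|\theta)=p_\star(y)e^{\ell(y,\theta)}$ for $\theta\in\mathbb T_2\subset\mathbb R^d$, with $\ell(\cdot,0)=0$. Model $M_1$ is its restriction to $\mathbb T_1=\mathbb T_2\cap(\mathbb R^{d-k}\times\{0\})$, where $1\le k\le d$. We set $u=\nabla_\theta\ell(\cdot,0)$.

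The Bayes factor of $M_1$ against $M_2$ is $\mathrm{BF}_T$. The *trained H-factor* $\mathrm{HF}_{n,T}=\mathrm{HF}_T-\mathrm{HF}_n$ uses the first $n$ observations for updating only. The *averaged H-factor* $\mathrm{HF}^{\rm av}_T$ is the mean of $\mathrm{HF}_T$ over the $T!$ orderings of the data. Averaging over orderings was suggested by Shao et al. (2019).

## 2 H-factor for regular nested models

### 2.1 Error exponents

We use the following conditions.

**(a)** $\mathbb T_2$ is compact and convex, with $0$ in its interior. The prior of $M_j$ has a positive Lipschitz density on $\mathbb T_j$, or is a point mass if $\mathbb T_j=\{0\}$.

**(b)** $\ell$ has continuous mixed derivatives up to order two in $y$ and three in $\theta$. The functions $\ell,\nabla\ell,L\ell$ and their $\theta$-derivatives up to order three are bounded by some $G(y)\ge1$ with $\mathbb E_\star G^q<\infty$ for all $q$.

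**(c)** $p(\cdot|\theta)\ne p_\star$ for $\theta\ne0$. The identity $\mathbb E_\star uu^\top=-\mathbb E_\star\nabla^2_\theta\ell(Y,0)$ holds, and this matrix is nonsingular.

Conditions (a) and (c) give posterior concentration, while (b) controls the remainders in our expansions.

After a linear reparametrization preserving $\mathbb R^{d-k}\times\{0\}$, we assume $\mathbb E_\star uu^\top=I$. Write $u=(v,s)$, so that $s\in\mathbb R^k$ is the standardized efficient score of the superfluous parameters. Define
$$J=\big(\mathbb E_\star[\nabla s_i\cdot\nabla s_j]\big)_{ij},\qquad \delta=\operatorname{tr}J,\qquad\Sigma=\operatorname{Cov}_\star(Ls+Js).$$
The matrix $J$ is positive definite, since no nonzero combination of the $s_i$ is constant. The number $\delta$ is the coefficient of $\log T$ in the conjecture of Shao et al. (2019). Let
$$A_\lambda=(I-16\lambda^2\Sigma)^{1/2},\qquad\varphi(\lambda)=\lambda\delta-\tfrac14\operatorname{tr}(I-A_\lambda),$$
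$$\bar\lambda=\sup\{\lambda\ge0:\ 16\lambda^2\Sigma\prec I,\ \ 4\lambda J\prec I+A_\lambda\}.$$
The concave function $\varphi$ has a unique maximizer $\lambda_\star>0$ on $[0,\bar\lambda]$, and we set
$$\gamma=\varphi(\lambda_\star).$$

Finally, let $r$ be the residual of the linear regression of $Ls$ on $u$, and let $\Sigma_0=\operatorname{Cov}_\star(r)$. We set
$$\gamma_{\rm av}=\frac{\delta}{2\mu},\qquad\text{where $\mu$ is the largest eigenvalue of }\begin{pmatrix}J&\Sigma_0^{1/2}\\ \Sigma_0^{1/2}&0\end{pmatrix}.$$

**Theorem 1.** *Assume (a) to (c). As $T\to\infty$:*

1. *$\mathbb P_\star(\mathrm{HF}_{n,T}\le0)=(n/T)^{\gamma+o(1)}$ when $n=\lfloor T^a\rfloor$ with $a\in(0,1)$ fixed;*
2. *$\mathbb P_\star(\mathrm{HF}_T\le0)\ge T^{-\gamma-o(1)}$;*
3. *$\mathbb P_\star(\mathrm{HF}_T^{\rm av}\le0)=T^{-\gamma_{\rm av}+o(1)}$.*

Under the same conditions, the classical benchmark is
$$\mathbb P_\star(\log\mathrm{BF}_T\le0)=T^{-k/2+o(1)}.\tag{2}$$
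None of these exponents depends on the priors. Section 3 shows that the bound in part 2 is attained for some priors and is far from attained for others.

### 2.2 Comparison with the Bayes factor

**Proposition 1.** *Under (a) to (c), $0<\gamma\le\gamma_{\rm av}\le k/2$. We have $\gamma<\gamma_{\rm av}$ if and only if $\Sigma\ne0$. We have $\gamma=k/2$ if and only if $Ls=-cs$ for a scalar $c$. When $k=1$, let $\mathsf e=J^2/(J^2+\Sigma)$. Then*
$$\gamma=\begin{cases}\mathsf e-\frac12&\text{if }\mathsf e\ge\frac34,\\[3pt] \frac14\big\{(1-\mathsf e)^{-1/2}-1\big\}&\text{if }\mathsf e\le\frac34.\end{cases}\tag{3}$$

The number $\mathsf e$ is the squared correlation between $s$ and $Ls$. When $d=1$, it is the asymptotic efficiency of score matching, a quantity studied by Koehler et al. (2023) and by Nagai and Yano (2026). It governs the error rate here even though all parameters are learned through the likelihood.

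The two regimes in (3) correspond to different events in the proof of the lower bound. For $\mathsf e\le3/4$, the ordering noise alone produces the error. For $\mathsf e>3/4$, it acts together with an unusual final estimate.

A larger overfitting probability might be acceptable if weaker alternatives could be detected. To first order, this does not happen in the following setting.

**Proposition 2.** *Assume (a) to (c), with $G$ bounded and $k=1$. If the data are drawn under $\theta_T=(0,b\sqrt{\log T/T})$, then, in probability,*
$$\frac{\mathrm{HF}_T}{\log T}\to J(1-b^2),\qquad\frac{\log\mathrm{BF}_T}{\log T}\to\frac{1-b^2}2.$$

Both criteria therefore have the detection boundary $|b|=1$.

### 2.3 Illustration with location models

Let $M_2$ be a location family with a uniform prior on a compact interval around zero, and let $M_1$ fix the location at zero. For $d=k=1$ we have $\gamma_{\rm av}=1/(1+\sqrt{4/\mathsf e-3})$.

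For the logistic density, $s$ is proportional to $x=\tanh(y/2)$, which is uniform on $(-1,1)$, and $Lx=-x(1-x^2)$. For the Cauchy density, put $y=\tan(\phi/2)$ with $\phi$ uniform on $(-\pi,\pi)$. Then $s\propto\sin\phi$ and $L\sin\phi=-\sin\phi\,(1+\cos\phi)(1+3\cos\phi)$. These identities give the following values.

| Family | $\mathsf e$ | $\gamma$ | $\gamma_{\rm av}$ | Bayes factor exponent |
|---|---|---|---|---|
| Normal | 1 | 0.5 | 0.5 | 0.5 |
| Logistic | 7/10 | 0.206 | 0.378 | 0.5 |
| Cauchy | 49/122 | 0.073 | 0.275 | 0.5 |

## 3 H-factor under vague priors

### 3.1 Exact exponent for bounded exponential families

We now replace (b) and (c) by a stronger condition, under which $G$ can be taken constant.

**(d)** $\ell(y,\theta)=\theta^\top u(y)-\psi(\theta)$, where $u\in C^2$ has mean zero and identity covariance under $p_\star$, and $u,\nabla u,Lu$ are bounded.

Let $\hat\theta_j(m)$ maximize $\theta^\top m-\psi(\theta)$ over $\mathbb T_j$, and define
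$$h(y,\theta)=2\theta^\top Lu(y)+|\nabla(\theta^\top u)(y)|^2,\qquad g(y,m)=h(y,\hat\theta_2(m))-h(y,\hat\theta_1(m)).$$
By (1), $g$ is the difference of plug-in scores when the sufficient statistic has sample mean $m$.

A *history* is a piecewise constant family $(\nu_t)_{0\le t\le\tau}$ of probability distributions. Writing $\nu(f)=\int f\,d\nu$, we define its running mean, cost and gain by
$$m_t=\frac1t\int_0^t\nu_x(u)\,dx,\qquad\mathcal C=\int_0^\tau\mathrm{KL}(\nu_t,p_\star)\,dt,\qquad\mathcal G=-\int_0^\tau\nu_t\big(g(\cdot,m_t)\big)\,dt.$$
A history is a *loop* if $m_\tau=0$. At the end of a loop the posteriors retain no trace of the excursion, but the H-factor has moved by $-\mathcal G$. The cheapest price of such a move is
$$\lambda_0=\inf\{\mathcal C/\mathcal G:\ \text{loops with }\mathcal G>0\},\qquad\inf\emptyset=\infty.$$

**Theorem 2.** *Assume (a) and (d). Then $\lambda_0>0$, and*
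$$\mathbb P_\star(\mathrm{HF}_T\le0)=T^{-\gamma_0+o(1)},\qquad\gamma_0=\varphi\big(\min(\lambda_0,\lambda_\star)\big).$$

The priors enter $\gamma_0$ only through their supports, which determine the maps $\hat\theta_j$.

### 3.2 Narrow and vague priors

**Theorem 3.** *Assume (d) with $d=k=1$, and give $M_2$ the uniform prior on $[-\sigma,\sigma]$.*

1. *For all sufficiently small $\sigma$, $\gamma_0=\gamma$.*
2. *Suppose that $s$ attains its infimum and its supremum, and that $\Delta s<0$ at some maximizer. Then $\gamma_0=O(\sigma^{-1}\log\sigma)$ as $\sigma\to\infty$.*

Part 2 applies, for instance, to a standard Normal $p_\star$ with $s(y)\propto ye^{-y^2}$. For every $\sigma$, the Bayes factor keeps the exponent $1/2$ and the averaged H-factor keeps the exponent $\gamma_{\rm av}$. Thus vagueness shifts the log-Bayes factor without changing its exponent, while it can drive the exponent of the H-factor to zero.

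### 3.3 Illustration with a Normal variance

With an unbounded prior, polynomial decay can fail altogether. Let $M_1$ be the single distribution $p_\star=\mathcal N(0,1)$. Let $M_2$ be the model $\mathcal N(0,\theta)$, $\theta>0$, used in Section 2.3 of Shao et al. (2019). Here $Ls=-2s$, so that $\gamma=1/2$.

**Proposition 3.** *There are constants $c,C>0$, depending on the prior, such that the following hold for large $T$.*

1. *If $\theta\sim\text{Inv-}\chi^2(\nu_0,s_0^2)$, then $\mathbb P_\star(\mathrm{HF}_T\le0)\ge\exp(-C\sqrt{\log T}\,\log\log T)$.*
2. *If $p(\theta)\propto1/\theta$, then $\mathbb P_\star(\mathrm{HF}_T\le0)\ge c/\log T$.*

## 4 Discussion

Under (a) to (c), the H-factor never has a better overfitting exponent than the Bayes factor. Part of the loss is local and is measured by $J$ and $\Sigma$. A further loss can come from the earliest observations. Averaging over all orderings removes this second loss, and strictly reduces the first whenever $\Sigma\ne0$. This gives a frequentist reason to average even in large samples.

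These results concern exponents, and the $o(1)$ terms may vanish slowly. For the unmodified H-factor outside bounded exponential families, we have proved only lower bounds on the error probability. We have not determined how many random orderings are needed to approach $\gamma_{\rm av}$, nor treated state-space models.

---

# Supplement

Write $U=\log T$. The positive constants $c,C$ may change between lines. The notation $O_q(a)$ denotes a variable with $L^q$ norm at most $C_qa$ for every finite $q$. A sequence $\zeta_T$ is *negligible* if $\mathbb P(|\zeta_T|>\epsilon U)=O(T^{-k})$ for every $\epsilon>0$. All our exponents are at most $k/2$ by Proposition 1, whose proof is algebraic, so events of probability $O(T^{-k})$ do not affect them.

## S1 Expansion of the increments

If a $C^1$ vector field and its divergence are integrable, then the divergence integrates to zero, as a cutoff argument shows. Put $K=(\mathbb E_\star[\nabla s_i\cdot\nabla v_j])_{ij}$. We obtain $\mathbb E_\star Ls=0$, $\mathbb E_\star[(Ls)s^\top]=-J$ and $\mathbb E_\star[(Ls)v^\top]=-K$. Hence
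$$Ls=r-Js-Kv,\qquad\Sigma=\Sigma_0+KK^\top.$$

Let $D(\theta)=-\mathbb E_\star\ell(Y,\theta)$. It is minimal at $0$, so $\mathbb E_\star u=0$. Moreover $D(\theta)=|\theta|^2/2+O(|\theta|^3)$ and $D(\theta)\ge c|\theta|^2$. Define
$$\varepsilon_t=t^{-1/2}+\|\bar\ell_t+D\|_{C^2(\mathbb T_2)}.$$
The Sobolev embedding $W^{3,q}\subset C^2$ for $q>d$ and the Marcinkiewicz–Zygmund inequality give $\varepsilon_t=O_q(t^{-1/2})$.

**Lemma 1.** *For $t\ge2$, $\mathrm{HF}_t-\mathrm{HF}_{t-1}=Q_t+R_t$, where*
$$Q_t=2\bar s_{t-1}^\top Ls(Y_t)+\bar s_{t-1}^\top(J\bar s_{t-1}+2K\bar v_{t-1}),$$
*and, for all data,*
$$|R_t|\le CG(Y_t)^4\varepsilon_{t-1}^2,\qquad|\mathbb E_\star[R_t|Y_{1:t-1}]|\le C\varepsilon_{t-1}^3.$$

*Proof.* Let $\mathbb E_t$ denote posterior expectation under $M_2$. We have
$$-C|\theta|^2-\varepsilon_t|\theta|\le\bar\ell_t(\theta)\le-c|\theta|^2+\varepsilon_t|\theta|.$$
Integrating $e^{t\bar\ell_t}$ over $|\theta|\le c/(t\varepsilon_t)$ shows that the posterior normalizing constant is at least $c(t\varepsilon_t)^{-d}$. For $C$ large, the region $|\theta|>C\varepsilon_t$ therefore contributes at most
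$$C(t\varepsilon_t)^de^{-ct\varepsilon_t^2}\,t^{-1-d/2}\le C/t$$
to $\mathbb E_t|\theta|^2$. Thus $\mathbb E_t|\theta|^2\le C\varepsilon_t^2$.

Let $\chi$ be a smooth cutoff, equal to $1$ near $0$ and supported in the interior of $\mathbb T_2$. Integration by parts gives $\mathbb E_t[\chi\nabla_\theta\bar\ell_t]=O(1/t)$. Also $\nabla_\theta\bar\ell_t=\bar u_t-\theta+O(\varepsilon_t|\theta|+|\theta|^2)$, $|\bar u_t|\le\varepsilon_t$ and $|1-\chi|\le C|\theta|$. It follows that $\mathbb E_t\theta=\bar u_t+O(\varepsilon_t^2)$.

Write the predictive density of $Y_t$ as $p_\star f$. At $y=Y_t$,
$$\nabla\log f=\mathbb E_t\nabla\ell,\qquad L\log f=\mathbb E_tL\ell+\mathbb E_t|\nabla\ell|^2-|\mathbb E_t\nabla\ell|^2.\tag{4}$$
Put $a=\bar u_{t-1}$ and $G=G(Y_t)$. Since $\varepsilon_t\le CG\varepsilon_{t-1}$ and $|\bar u_t-a|\le CG\varepsilon_{t-1}^2$, Taylor expansion in $\theta$ gives
$$|\nabla\log f|\le CG^2\varepsilon_{t-1},\qquad\nabla\log f=\nabla(a^\top u)+O(G^3\varepsilon_{t-1}^2),\qquad L\log f=a^\top Lu+O(G^4\varepsilon_{t-1}^2).$$
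The quantity (1) therefore equals $2a^\top Lu(Y_t)+O(G^4\varepsilon^2_{t-1})$. Because $\int p_\star L\log f=0$, its conditional mean is $\int p_\star|\nabla(a^\top u)|^2+O(\varepsilon_{t-1}^3)$.

The same argument applies to $M_1$, with $v$ in place of $u$. Subtracting the two expansions proves the lemma. ∎

Lemma 1, (4) and Burkholder's inequality give, uniformly in $2\le n<T$,
$$\mathrm{HF}_1+\sum_{t=2}^nR_t=O_q(1),\qquad\sum_{t=n+1}^TR_t=O_q(n^{-1/2}),\qquad\mathbb E_\star|\mathrm{HF}_n|\le C\log n.\tag{5}$$

## S2 Gaussian approximation

We use two published tools.

*Strong approximation.* Let $S_t$ be the partial sums of centered i.i.d. vectors. For each $N$, they can be coupled with a Brownian motion $W$ of the same covariance so that $\Delta_N=\max_{t\le N}|S_t-W_t|$ satisfies $\mathbb E\Delta_N^q\le C_qN$. Here $q\ge2$ is any prescribed order at which the summands have a finite moment (Götze and Zaitsev, 2012, Theorem 2). For bounded summands, one can instead achieve $\mathbb P(\Delta_N>C\log N+x)\le Ce^{-cx}$ (Zaitsev, 1998). Singular covariances are handled by restriction to their range.

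*A martingale inequality.* A square-integrable martingale started at zero satisfies
$$\mathbb P\big(|M|\ge x,\ [M]+\langle M\rangle\le y\big)\le2e^{-x^2/(2y)}$$
(Bercu and Touati, 2008, Theorem 2.1; the continuous case is standard). Consequently, $M$ is negligible if $[M]+\langle M\rangle=o(U)$ outside an event of probability $O(T^{-k})$.

Let $\xi=(v,s,r)$, and let $W=(W^v,W^s,W^r)$ be a Brownian motion with the covariance of $\xi$. Its three blocks are independent. Define
$$\mathcal Q=\int_n^T\frac{(W_t^s)^\top}t\Big\{2\,dW_t^r-2J\,dW_t^s-2K\,dW_t^v+(JW_t^s+2KW_t^v)\frac{dt}t\Big\}.$$
Let $\mathcal Q^0$ be the same functional of $W_t-W_n$, and let
$$E(n,\eta)=\{n|\bar u_n|^2\le\eta U\}.$$

**Lemma 2.** *Let $n=n(T)<T$. Assume either that $n\ge T^c$, or that $G$ is bounded and $n/U\to\infty$. One can construct $W$, with $\mathcal Q^0$ independent of $Y_{1:n}$, so that $\mathrm{HF}_{n,T}-\mathcal Q$ is negligible. If $\eta=\eta(T)\to0$, then $(\mathrm{HF}_{n,T}-\mathcal Q^0)\mathbf 1_{E(n,\eta)}$ is also negligible.*

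*Proof.* Couple $S_t=t\bar\xi_t$ with $W$ separately and independently on $[0,n]$ and $[n,T]$. Set $\rho=U/n$, $\omega=\rho^{-1/100}$ and $\kappa=\omega U$. Outside an event of probability $O(T^{-k})$,
$$G(Y_t)\le\omega,\qquad t\varepsilon_t^2\le\kappa,\qquad|S_t-S_{t'}|^2\le\kappa(t-t'),\qquad|S_t-W_t|\le\kappa$$
for all integers $0\le t'<t\le T$, and $|W_t-W_{t'}|^2\le\kappa(1+|t-t'|)$ for all real $t,t'\in[0,T]$. In the first case, $\omega$ grows at least as a power of $T$, and Markov's inequality with large $q$ suffices. In the second, we use the Hoeffding, McDiarmid and Zaitsev bounds. All estimates below hold on this event.

*Remainders.* The conditional means of the $R_t$, $t>n$, sum to $O(\kappa^{3/2}n^{-1/2})=o(U)$. Their martingale part has $[M]+\langle M\rangle\le C\omega^8\kappa^2/n=o(U)$. Thus $\sum_{t>n}R_t$ is negligible.

*Time integrals.* Write $Q_t=\bar\xi_{t-1}^\top B\xi(Y_t)+\bar\xi_{t-1}^\top B'\bar\xi_{t-1}$ with constant matrices $B,B'$. Since $|\bar\xi_{\lfloor t\rfloor}-W_t/t|\le C\kappa/t$, the sum of the $B'$ terms differs from its counterpart in $\mathcal Q$ by $O(\kappa^{3/2}n^{-1/2})=o(U)$.

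*Stochastic integrals.* Partition $[n,T]$ at points $t_0=n$ and $t_{i+1}=t_i+b_i$, where $b_i=\lceil U^{1/4}t_i^{3/4}\rceil$ and the last block is truncated. For large $T$ we have $b_i\le t_i$, and comparison with integrals gives
$$\sum_i b_i^2/t_i^2\le C\rho^{1/4},\qquad\sum_it_i^{-1/2}\le CU^{-1/2}\rho^{1/4}.$$
In both $B$ terms, freeze the integrands $\bar\xi_{t-1}$ and $W_t/t$ at the left end of each block. This changes them by at most $C\sqrt{\kappa b_i}/t_i$. Each of the two resulting errors is a martingale in its own filtration, with $[M]+\langle M\rangle\le C\omega^3U\rho^{1/4}=o(U)$. The two frozen sums differ by at most $C\kappa^{3/2}\sum_it_i^{-1/2}=o(U)$. This proves the first assertion.

For the second, put $\zeta=(W_n^v,W_n^s)/\sqrt n$. Then $\mathcal Q-\mathcal Q^0=\zeta^\top N+O(|\zeta|^2)$, where $N$ is a fixed linear function of
$$\sqrt n\int_n^Tt^{-1}dW_t\qquad\text{and}\qquad\sqrt n\int_n^T(W_t-W_n)\,t^{-2}dt.$$
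This vector is centered Gaussian with bounded covariance, so $|N|\le C\sqrt U$ outside probability $O(T^{-k})$. On $E(n,\eta)$ we have $|\zeta|\le\sqrt{\eta U}+\kappa/\sqrt n=o(\sqrt U)$. ∎

## S3 Large deviations of the Gaussian functional

Put $V=\log(T/n)$ and
$$\mathcal I(x)=\max_{0\le\lambda\le\bar\lambda}\{\varphi(\lambda)-\lambda x\}.$$
This function is Lipschitz, and $\mathcal I(0)=\gamma$. The restriction of $\lambda$ by a boundary term is a known feature of Gaussian quadratic forms (Bercu et al., 1997; Bryc and Dembo, 1997).

**Lemma 3.** *Let $X$ be $\mathcal Q$ or $\mathcal Q^0$, and let $V\to\infty$. For $0\le\lambda<\bar\lambda$ and $x<\delta$,*
$$\mathbb Ee^{-\lambda X}=O(e^{-V\varphi(\lambda)}),\qquad\mathbb P(X\le xV)=e^{-V\mathcal I(x)+o(V)}.$$

*Proof.* For $X=\mathcal Q$, define $Z_\tau=W^s_t/\sqrt t$ at $t=ne^\tau$. For $X=\mathcal Q^0$, use $W^s_t-W^s_n$ instead. Then $Z$ is an Ornstein–Uhlenbeck process with drift $-Z/2$ and unit diffusion. Its initial value is standard Normal in the first case and zero in the second.

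*Conditional law.* By Itô's formula, the terms of $X$ containing $J$ sum to
$$\delta V+Z_0^\top JZ_0-Z_V^\top JZ_V.\tag{6}$$
For the terms containing $K$, we use the isometry behind the transformation of Jeulin and Yor (1990). Let $f$ be deterministic and supported on $[n,T]$, and put $F(t)=\int_t^\infty f(z)\,dz/z$. Let $\beta$ be a Brownian motion started from zero at time $a\in\{0,n\}$. Then $\int f\,(d\beta_t-\beta_t\,dt/t)$ has variance
$$\int_a^\infty(f-F)^2dt=\int f^2dt-aF(a)^2,$$
because $F^2-2fF=(tF^2)'$.

Hence, given $Z$, the variable $X$ is Normal with mean (6). Its variance is $4\int_0^VZ^\top\Sigma Z\,d\tau$ for $X=\mathcal Q$. For $X=\mathcal Q^0$, this variance is reduced by $4|\int_0^Ve^{-\tau/2}K^\top Z_\tau\, d\tau|^2$.

*Upper bound.* Let $A=A_\lambda\succ0$, and let $\mathbb P_A$ give $Z$ the drift $-AZ/2$ and the same initial law. Girsanov's and Itô's formulas give
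$$\log\frac{d\mathbb P}{d\mathbb P_A}=\frac V4\operatorname{tr}(I-A)-\frac14\big[Z^\top(I-A)Z\big]_0^V-2\lambda^2\int_0^VZ^\top\Sigma Z\,d\tau.\tag{7}$$
With $P=\lambda J-(I-A)/4$, it follows that
$$\mathbb Ee^{-\lambda X}\le e^{-V\varphi(\lambda)}\,\mathbb E_A\exp\big(Z_V^\top PZ_V-Z_0^\top PZ_0\big).$$
Under $\mathbb P_A$, the covariance of $(Z_0,Z_V)$ converges to a matrix bounded by $\operatorname{diag}(I,A^{-1})$. For $\lambda<\bar\lambda$ we have $P\prec A/2$ and $-P\preceq I/4$, so the last expectation stays bounded. Markov's inequality then gives the upper bound on the probability.

*Lower bound.* Let $\lambda>0$ attain $\mathcal I(x)$. We have
$$\varphi'(\lambda)=\delta-4\lambda\operatorname{tr}(\Sigma A_\lambda^{-1}),$$
which tends to $-\infty$ if $A_\lambda$ becomes singular. Thus $A=A_\lambda\succ0$ at the maximizer.

Either $\varphi'(\lambda)=x$, or $\varphi'(\lambda)>x$ and $\lambda=\bar\lambda$. In the latter case $I+A-4\lambda J$ is singular. In both cases we can choose $z$, possibly zero, such that
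$$(I+A)z=4\lambda Jz,\qquad z^\top Jz+4\lambda z^\top\Sigma A^{-1}z=\varphi'(\lambda)-x.$$
Put $w=\operatorname{tr}(\Sigma A^{-1})+z^\top\Sigma A^{-1}z$, so that $\delta-z^\top Jz=x+4\lambda w$.

The event $\{|Z_0|\le1,\ |Z_V-\sqrt Vz|\le1\}$ has $\mathbb P_A$-probability $\exp\{-Vz^\top Az/2+o(V)\}$. Given such endpoints, $Z$ has the law of
$$\tilde Z_\tau+\sinh(A\tau/2)\sinh(AV/2)^{-1}(Z_V-\tilde Z_V),$$
where $\tilde Z$ is an unconditioned copy with the same starting point. In $L^2(0,V)$, this process equals $\tilde Z_\tau+\sqrt Ve^{-A(V-\tau)/2}z+O_{\mathbb P}(1)$.

In $\int Z^\top\Sigma Z$, the first summand contributes $V\operatorname{tr}(\Sigma A^{-1})+o_{\mathbb P}(V)$ by ergodicity. The second contributes $Vz^\top\Sigma A^{-1}z+o(V)$, and the cross terms are $O_{\mathbb P}(\sqrt V)$. Also $\int e^{-\tau/2}Z_\tau \,d\tau=O_{\mathbb P}(1)$. So, with conditional probability at least $1/2$, we have $\int Z^\top\Sigma Z=wV+o(V)$, and $X$ has conditional mean $(x+4\lambda w)V+o(V)$ and variance $4wV+o(V)$.

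For such paths and any $\epsilon>0$,
$$\mathbb P\big(X\le(x+\epsilon)V\,\big|\,Z\big)\ge e^{-2\lambda^2wV+o(V)}.$$
Combining these estimates with (7) gives
$$\begin{aligned}\liminf\frac1V\log\mathbb P\big(X\le(x+\epsilon)V\big)&\ge\tfrac14\operatorname{tr}(I-A)-\tfrac14z^\top(I+A)z-4\lambda^2w\\&=\tfrac14\operatorname{tr}(I-A)-\lambda(\delta-x)=-\mathcal I(x).\end{aligned}$$
Continuity of $\mathcal I$ completes the proof. ∎

## S4 Proofs for Section 2

### Proof of Theorem 1

Part 1 follows from Lemmas 2 and 3 and the continuity of $\mathcal I$ at zero.

For part 2, take $n=\lfloor T^a\rfloor$. By (5), there is a constant $C_0$, independent of $a$, such that $\{\mathrm{HF}_n\le C_0aU\}\cap E(n,U^{-1/2})$ has probability at least $1/3$ for large $T$. Lemma 2 gives
$$\mathbb P_\star(\mathrm{HF}_T\le0)\ge\tfrac13\,\mathbb P\big(\mathcal Q^0\le-(C_0+1)aU\big)-O(T^{-k}).$$
Apply Lemma 3, and then let $a\downarrow0$.

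For part 3, take $n=\lfloor\sqrt T\rfloor$. Averaging over orderings contracts every $L^q$ norm, so the average of $\sum_{t>n}R_t$ is $O_q(T^{-1/4})$. Let $R=\mathrm{HF}_1+\sum_{t=2}^nR_t$. As in Hoeffding (1963), the average of $R$ is also the average of the mean of its $\lfloor T/n\rfloor$ independent copies on disjoint blocks. By (5), it equals $\mathbb E_\star R+O_q(T^{-1/4})$, with $\mathbb E_\star R$ bounded.

Put $f=Js+2Kv$. For vector-valued functions $f_1,f_2$, let $\mathbb U(f_1,f_2)$ be the mean of $f_1(Y_i)^\top f_2(Y_j)$ over $i\ne j$. The average of $Q_t$ over orderings is
$$\mathbb U(s,2Ls+f)+\frac{\overline{(s^\top f)}_T-\mathbb U(s,f)}{t-1}.$$
Now $2Ls+f=2r-Js$ and $\mathbb E_\star s^\top f=\delta$. Summing over $t$ yields
$$\mathrm{HF}^{\rm av}_T=\delta U-T\bar s_T^\top(J\bar s_T-2\bar r_T)+c_T+O_q(T^{-1/4}),$$
with $c_T$ deterministic and bounded.

By strong approximation, we may replace $\sqrt T(\bar s_T,-\bar r_T)$ by $(N_1,\Sigma_0^{1/2}N_2)$ with negligible error, where $N_1,N_2$ are independent standard Normal vectors. The resulting quadratic form has largest eigenvalue $\mu$. For $x>0$ it therefore exceeds $xU$ with probability $T^{-x/(2\mu)+o(1)}$, which proves part 3. ∎

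For (2), suppose that $\varepsilon_T\le T^{-2/5}$, which fails with probability $O(T^{-k})$. On $|\theta|\le CT^{-2/5}$ we have $T\bar\ell_T=T\theta^\top\bar u_T-T|\theta|^2/2+o(1)$. Elsewhere $T\bar\ell_T\le-cT^{1/5}$. Integration gives
$$\log\mathrm{BF}_T=\tfrac12(kU-T|\bar s_T|^2)+O(1),\tag{8}$$
and the same Gaussian approximation applies.

### Proof of Proposition 1

For $\lambda<\bar\lambda$, the inequality $A_\lambda\preceq I-8\lambda^2\Sigma$ gives $I-2\lambda J-4\lambda^2\Sigma_0\succ0$. By a Schur complement, $2\lambda\mu<1$. Since $\mu\ge\|J\|\ge\delta/k$,
$$\gamma\le\bar\lambda\delta\le\delta/(2\mu)\le k/2.$$
The first inequality is strict if $\Sigma\ne0$. If $\Sigma=0$, then $Ls=-Js$ and $\gamma=\gamma_{\rm av}=\delta/(2\|J\|)$. This equals $k/2$ exactly when $J$ is scalar. Conversely, $Ls=-cs$ gives $J=cI$ and $\Sigma=0$. Positivity of $\gamma$ follows from $\varphi'(0)=\delta>0$.

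For $k=1$ and $\Sigma>0$, put $b=\sqrt\Sigma/J$ and $\sin\phi=4\lambda\sqrt\Sigma$. We must maximize $(b^{-1}\sin\phi+\cos\phi-1)/4$ over $\phi\in[0,\pi/2]$ with $\tan(\phi/2)\le b$. The unconstrained maximizer, $\tan\phi=1/b$, is feasible exactly when $b^2\ge1/3$. Otherwise the maximum is at $\tan(\phi/2)=b$. Substituting $\mathsf e=1/(1+b^2)$ gives (3). ∎

### Proof of Proposition 2

The data now have density $\{1+\theta_T^\top u+O(U/T)\}p_\star$, uniformly in $y$. Thus $\varepsilon_t=O_q(t^{-1/2}+|\theta_T|)$, and (8) gives the limit for the Bayes factor.

By Lemma 1, the conditional mean of $R_t$ is now $O(\varepsilon_{t-1}^3+|\theta_T|\varepsilon_{t-1}^2)$. Hence $\sum R_t=O_{\mathbb P}(1)$. The mean of $\xi$ is $(0,b\sqrt{U/T},0)+O(U/T)$, and its covariance changes by $o(1)$. Therefore
$$\mathbb E\sum_t Q_t=J(1-b^2)U+o(U).$$

After centering $\xi$, the linear terms of $\sum Q_t$ have $L^2$ norm $O(|\mathbb E\xi|\sqrt T)=O(\sqrt U)$. The martingale term has variance $O(\sum_t1/t)$. The remaining quadratic terms at times $t\le t'$ have covariance $O(t'^{-2})$. So $\operatorname{Var}(\sum Q_t)=O(U)$, and Chebyshev's inequality concludes. ∎

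## S5 Proof of Theorem 2

**Step 1: bounds for histories.** The function $\psi$ is strongly convex on $\mathbb T_2$. Hence the maps $\hat\theta_j$ are Lipschitz, and they vanish at zero. Since $\mathbb E_\star Lu=0$, Pinsker's inequality gives
$$|\nu(u)|\le C\,\mathrm{KL}(\nu,p_\star)^{1/2},\qquad|\nu(g(\cdot,m))|\le C|m|\,\mathrm{KL}(\nu,p_\star)^{1/2}+C|m|^2.\tag{9}$$
Hardy's inequality then yields $\int|m_t|^2dt\le C\,\mathcal C$. Therefore $\mathcal G\le C\,\mathcal C$ and $\lambda_0>0$.

Consider a history with $\tau\ge1$ and $\tau|m_\tau|^2\le\eta$, where $\eta$ is small. Appending the density $(1-m_\tau^\top u)p_\star$ on $[\tau,2\tau]$ produces a loop. Its cost increases by at most $\eta$, and by (9) its gain changes by at most $C\eta$. Thus the original history satisfies
$$\lambda\mathcal G-\mathcal C\le C\eta\qquad\text{for }0\le\lambda\le\min(\lambda_0,\lambda_\star),\tag{10}$$
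with $C$ independent of $\tau$.

**Step 2: the first $O(\log T)$ observations.** For $\theta\in\mathbb T_j$ and $\hat\theta=\hat\theta_j(\bar u_t)$,
$$c|\theta-\hat\theta|^2\le\bar\ell_t(\hat\theta)-\bar\ell_t(\theta)\le C|\theta-\hat\theta|.$$
Balls of radius $1/t$ centered in $\mathbb T_j$ have prior mass at least $ct^{-d}$. The posterior therefore concentrates at $\hat\theta$ uniformly in the data. By (4), again uniformly,
$$\mathrm{HF}_n=\sum_{t\le n}g(Y_t,\bar u_t)+o(n).$$

Write $g(y,m)=b(m)^\top\Xi(y)$, where $\Xi=(u,Lu,(\nabla u_i\cdot\nabla u_j)_{ij})$ is bounded and $b$ is bounded and Lipschitz. Fix an integer $\tau\ge1$ and let $n=\tau\lceil U\rceil$. Let $x(\cdot)$ be the polygonal path of partial sums of $\Xi(Y_i)$, with time and space divided by $\lceil U\rceil$. Writing $x^u$ for its first block, we have
$$\mathrm{HF}_n/U=\int_0^\tau b\big(x^u(t)/t\big)^\top dx(t)+o(1).$$
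On paths with a common Lipschitz bound, this functional is a uniform limit of Riemann sums. It is therefore continuous for the supremum norm.

Mogulskii's theorem (Dembo and Zeitouni, 1998, Theorem 5.1.2) gives a large deviation principle for $x$, with speed $U$ and rate $\int\Lambda^*(\dot x)\,dt$. Here $\Lambda^*(z)=\inf\{\mathrm{KL}(\nu,p_\star):\nu(\Xi)=z\}$. Piecewise linear interpolation preserves endpoints and does not increase the rate, so the variational problems can be restricted to histories.

Varadhan's upper bound and (10) give, for $\lambda$ as in (10),
$$\limsup_T U^{-1}\log\mathbb E_\star\big[e^{-\lambda\mathrm{HF}_n}\mathbf 1_{E(n,\eta)}\big]\le C\eta.\tag{11}$$
For every loop of length $\tau$, the large deviation lower bound gives
$$\liminf_TU^{-1}\log\mathbb P_\star\big(\mathrm{HF}_n\le-(\mathcal G-\eta)U,\ E(n,\eta)\big)\ge-\mathcal C.\tag{12}$$

**Step 3: upper bound.** Fix $0<\lambda<\min(\lambda_0,\lambda_\star)$. For an integer $j$, set $n_i=4^{j+i}\lceil U\rceil$ and $E_i=E(n_i,1/j)$ for $1\le i\le j^2$. Let
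$$\zeta_i=n_i^{-1/2}\sum_{n_{i-1}<t\le n_i}u(Y_t),\qquad n_0=0.$$
These vectors are independent, and $\mathbb E_\star e^{c|\zeta_i|^2}\le2$ by Hoeffding's inequality. Since $\sqrt{n_i}\,\bar u_{n_i}=\sum_{l\le i}2^{l-i}\zeta_l$, we have $\sum_in_i|\bar u_{n_i}|^2\le4\sum_i|\zeta_i|^2$. The probability that no $E_i$ occurs is thus at most $2^{j^2}e^{-cjU/4}$.

Let $j=j(T)\to\infty$ so slowly that $j^2\le U$, all $n_i\le U^2$, and all the expectations in (11) at $(n_i,1/j)$ are at most $e^{(C+1)U/j}$. Then some $E_i$ occurs, outside probability $O(T^{-k})$.

Choose $i=i(T)$ to maximize $\mathbb P_\star(\mathrm{HF}_T\le0,\,E_i)$. Lemma 2 applies with $n=n_i$, and $V\sim U$. For every $\epsilon>0$, independence and Lemma 3 give
$$\begin{aligned}\mathbb P_\star(\mathrm{HF}_T\le0)&\le j^2e^{\lambda\epsilon U}\,\mathbb E_\star\big[e^{-\lambda\mathrm{HF}_n}\mathbf 1_{E_i}\big]\,\mathbb Ee^{-\lambda\mathcal Q^0}+O(UT^{-k})\\&\le T^{-\varphi(\lambda)+\lambda\epsilon+o(1)}.\end{aligned}$$
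Let $\epsilon\downarrow0$ and $\lambda\uparrow\min(\lambda_0,\lambda_\star)$.

**Step 4: lower bound.** If $\lambda_0\ge\lambda_\star$, use part 2 of Theorem 1. Otherwise put $x=\varphi'(\lambda_0)\in(0,\delta]$, so that $\mathcal I(x)=\varphi(\lambda_0)-\lambda_0x$.

Rescaling time multiplies cost and gain by the same factor. For any $\epsilon>0$, there is therefore a loop with $\mathcal G=x$ and $\mathcal C\le(\lambda_0+\epsilon)x$. Appending $p_\star$ lengthens it without changing either quantity.

Apply (12) with $\tau=j$ and $\eta=1/j$, and let $j\to\infty$ slowly. Lemmas 2 and 3 give
$$\begin{aligned}\mathbb P_\star(\mathrm{HF}_T\le0)&\ge T^{-(\lambda_0+\epsilon)x-o(1)}\,\mathbb P\big(\mathcal Q^0\le(x-\epsilon)U\big)-O(T^{-k})\\&\ge T^{-(\lambda_0+\epsilon)x-\mathcal I(x-\epsilon)-o(1)}\end{aligned}$$
for small $\epsilon$. Letting $\epsilon\downarrow0$ gives the exponent $\varphi(\lambda_0)$. ∎

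## S6 Proofs for Sections 3.2 and 3.3

### Proof of Theorem 3

*Part 1.* Let $\Psi(m)=\max_{|\theta|\le\sigma}\{\theta m-\psi(\theta)\}$, so that $\Psi'=\hat\theta_2$. Along a history, put $\theta_t=\hat\theta_2(m_t)$. Then
$$\frac d{dt}\{t\Psi(m_t)\}=\nu_t\big(\ell(\cdot,\theta_t)\big),$$
and this integrates to zero over a loop.

Take $\lambda=\lambda_\star$. The proof of Lemma 3 showed that $16\lambda^2\Sigma<1$. Define
$$f_\theta=-\lambda h(\cdot,\theta)+(\tfrac12-2\lambda J)\,\ell(\cdot,\theta).$$
Its linear term in $\theta$ is $\theta(s/2-2\lambda r)$, and its mean is $-\theta^2/4+O(|\theta|^3)$. Hence
$$\log\mathbb E_\star e^{f_\theta}=\tfrac18(16\lambda^2\Sigma-1)\theta^2+O(|\theta|^3)\le0$$
for $|\theta|\le\sigma$, if $\sigma$ is small. The entropy inequality gives $\nu_t(f_{\theta_t})\le\mathrm{KL}(\nu_t,p_\star)$. Integrating over a loop yields $\lambda_\star\mathcal G\le\mathcal C$. Thus $\lambda_0\ge\lambda_\star$.

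*Part 2.* Let $y_+$ be the given maximizer and $y_-$ a minimizer, with values $s_+>0>s_-$. Let $\nu_\pm$ be $p_\star$ conditioned on the ball of radius $\sigma^{-d_y-1}$ around $y_\pm$. Both have relative entropy $O(\log\sigma)$, and $|\nabla s|=O(\sigma^{-2})$ on their supports. Consider the loop that follows $\nu_+$ on $[0,1]$, and then $\nu_-$ until $m_t=0$. Its length is bounded, so $\mathcal C=O(\log\sigma)$.

The Hessian of $s$ at $y_+$ has a negative eigenvalue. Consequently, $s_+-s$ lies between $c/\sigma$ and $C/\sigma$ on a set of probability at least $c\sigma^{-d_y/2}$, and
$$s_+-\psi'(\sigma)\ge\mathbb E_\star\big[(s_+-s)e^{-\sigma(s_+-s)}\big]\ge c\sigma^{-1-d_y/2}.$$
On the other hand, $s_+-\nu_+(s)=O(\sigma^{-2d_y-2})$. For large $\sigma$ we therefore have $\theta_t=\sigma$ on $(0,1]$. The first phase gains $2\sigma|\Delta s(y_+)|+o(\sigma)$.

The second phase changes the gain by at most $C\int\theta_t\,dt+o(1)$. For each fixed $t>1$, the mean $m_t\ge0$ stays away from $s_+$, so $\theta_t$ remains bounded as $\sigma\to\infty$. Since $0\le\theta_t/\sigma\le1$, dominated convergence shows that this change is $o(\sigma)$. Hence $\gamma_0\le\delta\lambda_0=O(\sigma^{-1}\log\sigma)$. ∎

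### Proof of Proposition 3

Represent the Jeffreys prior by $\nu_0=0$. Put
$$a_t=\nu_0+t,\qquad B_t=\nu_0s_0^2+\sum_{i\le t}Y_i^2,\qquad w_t=a_t/B_t.$$
The predictive density under $M_2$ is proportional to $(B_{t-1}+y^2)^{-a_t/2}$. The increments of the H-factor are therefore
$$X_t=2(1-w_t)+(w_t^2-1)Y_t^2+4w_t^2Y_t^2/a_t.\tag{13}$$

Condition on any $Y_{1:N}$ with $N\ge3$ and $N\le B_N\le3N$. For $t\ge N$ we have $w_t=O_q(1)$. Indeed, $w_t\le Ct$ always, and $w_t\le C$ outside a chi-square event of probability at most $e^{-ct}$. It follows that
$$w_t-1=\frac{w_t(a_t-B_t)}{a_t}=O_q(t^{-1/2}+N/t),\qquad w_{t+1}-w_{t}=\frac{1-w_{t}Y_{t+1}^2}{B_{t+1}}=O_q(1/t).$$
Thus, for $t>N$,
$$X_t=2(w_{t-1}-1)(Y_t^2-1)+(w_{t-1}-1)^2Y_t^2+O_q(1/t).$$
The first terms are martingale differences, so $\mathbb E_\star[\,|\mathrm{HF}_{N,T}|\mid Y_{1:N}]\le C(U+N)$. By Markov's inequality,
$$\mathbb P_\star\big(\mathrm{HF}_{N,T}\le C(U+N)\,\big|\,Y_{1:N}\big)\ge\tfrac12.\tag{14}$$

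*Part 1.* Require $|Y_t|\le N^{-2}$ for $t<N$, and $N\le Y_N^2\le2N$. This event has probability at least $e^{-CN\log N}$. For large $N$ it implies $N\le B_N\le3N$, and (13) gives $\mathrm{HF}_N=-(1+o(1))N^2/(\nu_0s_0^2)$. Take $N=\lceil C'\sqrt U\rceil$ with $C'$ large, and apply (14).

*Part 2.* Require $|Y_1|\le c'/\sqrt U$, $|Y_2|\le|Y_1|/10$ and $3\le Y_3^2\le6$. This event has probability at least $c/U$. On it, $X_3=O(1)$ and
$$X_1+X_2\le4+\frac3{Y_1^2}-\frac4{B_2}+\frac{12Y_2^2}{B_2^2}\le4-\frac1{2Y_1^2}\le4-\frac U{2c'^2}.$$
Take $c'$ small, and apply (14) with $N=3$. ∎
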